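# Long adaptive tests of mastery: Deliberate failure and the speed of learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal has $T$ periods to decide whether an agent's continuously distributed ability meets a standard. Ability determines how likely he is to have mastered each task in a bank whose size is much larger than $T^2$. Mastered tasks have one success probability and the others have a lower one. The agent knows what he has mastered, wants to pass, and can fail any task on purpose at no cost. If he always tried, the smallest probability of a wrong verdict would be of order $1/\sqrt T$. I show that when he is strategic and the principal commits to a test, it is of order $1/T$, even though he can send no messages. When unmastered tasks cannot be solved by guessing, I find the exact leading constant, which solves a program with an entropy constraint. For menus of tests, I find the exact constant with or without guessing.

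**Keywords.** Adaptive testing, test design, verification, rates of learning.

**JEL classification.** C44, D82, D83.

## 1. Introduction

This paper asks how much a principal can gain from testing an agent who games the test. In an adaptive test, today's performance determines tomorrow's task. A candidate may therefore fail a question that he could answer, so as to steer the examiner toward material that he knows. Is this a nuisance, or can the examiner put it to use? If she can, what is the best test?

Deb and Stewart (2018) provide the framework for these questions. They prove that strategic behavior is irrelevant when one task is more informative than all others and good types outperform bad types on every task. Their three-type examples show that, with noncomparable tasks, shirking can help or hurt the principal. This leaves open how large the gain can be, and what the optimal test or menu looks like when the gain is large.

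I answer these questions for long tests in a standard testing environment. There is a large bank of tasks, grouped into classes. An agent of higher ability is more likely to have mastered each task. When he tries, he succeeds with probability $\theta_H$ on a mastered task and $\theta_L<\theta_H$ on any other. He knows which tasks he has mastered. The principal wants to pass him if and only if his ability meets a standard.

If the agent always tries, the test is a sample survey of his knowledge, and the probability of a wrong verdict is of order $1/\sqrt T$. Theorem 1 shows that against a strategic agent it is of order $1/T$. The length of test needed for a given accuracy thus falls to the order of its square root.

The reason is that sampling error is not random from the agent's point of view. Suppose he could hand in a list of the tasks he has mastered. An agent who falls short of the standard by $\delta$ would have to pad the list, and about $1/\delta$ spot checks would expose him. Random sampling needs about $1/\delta^2$ tasks to detect the same shortfall. The difficulty is that the agent cannot hand in a list. He can communicate only through successes and failures, and these use the same $T$ periods as the checks.

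The main result (Theorem 2) resolves this trade-off exactly when there is no guessing ($\theta_L=0$). The optimal error is
$$
(1+o(1))\,\frac{g(0)\log 2}{KT},
$$
where $g(0)$ is the density of ability at the standard and $K$ is the value of an explicit program. The program values a task by how quickly its probability of mastery rises with ability, in proportional terms. It charges the task for the information the agent must transmit to point to one that he has mastered. This ranking of tasks differs from the ranking by Fisher information. In some cases, optimality even requires reassigning tasks that the agent has already solved, which would be entirely uninformative under full effort.

Theorem 3 gives the exact constant for menus of tests, for all $\theta_L<\theta_H$. For a single test with guessing, I obtain explicit upper and lower bounds on the constant, but not its exact value.

### Related literature

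The model is that of Deb and Stewart (2018), with a particular type space. Hancart (2022) studies menus drawn from a given set of tests, and Ball and Kattwinkel (2019) study the choice of test following a report. The idea of eliciting a claim and checking part of it appears in Glazer and Rubinstein (2004) and Carroll and Egorov (2019). In those papers reports are free. Here a single test must pay for them with testing time.

The closest results are in the theory of interactive proofs. A verifier helped by an informed prover can certify the mean of a binary string to accuracy $\delta$ with about $1/\delta$ queries and bits of communication, up to logarithmic factors (Rothblum, Vadhan, and Wigderson 2013; see also Aaronson et al. 2023 and Couteau, Melissaris, and Paris 2026). I borrow the recursive splitting of a claimed count from this literature. The device of naming a fully mastered list among many random lists is essentially that of Goldwasser and Sipser (1986). It also underlies the depth-two formulas of O'Donnell and Wimmer (2007). In the noiseless case ($\theta_L=0$, $\theta_H=1$), the order $1/T$ is a short step from these constructions. To my knowledge, the exact constants and their matching lower bounds are new, as is the order $1/T$ for noisy tasks without messages.

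An entropy constraint on actions that also serve as messages, and the use of each block of play to announce the next, go back to Gossner, Hernández, and Neyman (2006). They study average payoffs in a team. Here the agent's interests may oppose the principal's, and a single unmastered task matters. The stopping rule in Section 6 is a version of the switching rule of Lai et al. (2011) and Chandrasekaran and Karp (2014).

## 2. Model

A principal (she) tests an agent (he) for $T$ periods. Logarithms are natural unless a base is shown.

**Tasks.** The bank consists of disjoint classes $Q_1,\dots,Q_D$, each containing $N$ tasks. I let $T\to\infty$ with $N/T^2\to\infty$, holding all other primitives fixed.

**Types.** Ability $\mu\in\mathbb R$ has a bounded density $g$ that is continuous and positive at $0$. The agent is *good* if $\mu\ge0$ and *bad* otherwise. Given $\mu$, he has mastered each task in $Q_d$ independently with probability $p_d(\mu)$. Each function $p_d(\cdot)$ is nondecreasing and differentiable at $0$, with $p_d:=p_d(0)\in(0,1)$ and $p_d'(0)>0$. Define
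$$
e_d=\frac{p_d'(0)}{p_d},\qquad \ell_d=\log\frac1{p_d}.
$$
The agent privately knows $\mu$ and the set $X$ of tasks he has mastered. Write $x_d=|X\cap Q_d|/N$.

**Performance.** In each period the agent sees the assigned task and privately chooses a costless effort in $[0,1]$. His probability of success is his effort times $\theta_H$ if the task is in $X$, and his effort times $\theta_L$ otherwise, where $0\le\theta_L<\theta_H\le1$. A task can be assigned repeatedly, with independent draws. There is *no guessing* if $\theta_L=0$.

**Tests and menus.** A deterministic test specifies a task after every history of outcomes and a verdict, pass or fail, after period $T$. A *test* is a lottery over deterministic tests. The principal commits to it. The agent knows the lottery but learns about its realization only through the tasks he receives. A *menu* is a finite set of tests from which the agent selects one before period 1.

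**Payoffs.** The agent maximizes his probability of passing. His value $v(X)$ depends only on $X$, and he has an optimal strategy in which effort is always $0$ or $1$. Let $f(\mu)=\mathbb E_\mu v(X)$. The principal minimizes the *error*
$$
\int_{-\infty}^0 f(\mu)g(\mu)\,d\mu+\int_0^\infty(1-f(\mu))g(\mu)\,d\mu .
$$
This is equivalent to the objective in Deb and Stewart (2018), a type being the set $X$ together with the label good or bad. Let $\mathcal E_T$ be the infimum of the error over tests, and $\mathcal E_T^M$ the infimum over menus.

## 3. Benchmark: Full effort

Let $\mathcal E_T^F$ be the smallest error when the agent is assumed to exert full effort at every history. Call a test *fixed-form* if its sequence of tasks is fixed and known in advance.

**Proposition 1.** *The error $\mathcal E_T^F$ is of order $1/\sqrt T$. So is the smallest error of a fixed-form test facing a strategic agent.*

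In both cases the probability of passing depends on the mastery of at most $T$ sampled tasks. Such a sample cannot separate abilities that differ by much less than $1/\sqrt T$. All proofs are in the Appendix.

## 4. Deliberate failure

The following example shows that gaming can remove sampling error even from a test that was not designed with care.

**Example 1.** Let $D=1$, $\theta_L=0$, and $\theta_H=1$. Draw an independent uniform task for every history of outcomes, and publish the resulting tree. The agent's score is his number of successes. Consider an agent who has mastered a share $x\in(0,1)$ of the bank. Under full effort his score is binomial, with a spread of order $\sqrt T$.

A strategic agent instead picks the best path open to him, failing a task whenever the branch after a failure suits him better. Let $M_T$ be his score, which is random only through the draw of the tree. Let $M,M'$ be independent copies of $M_T$. Conditioning on the first task of a tree of depth $T+1$ gives
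$$
\mathbb EM_{T+1}-\mathbb EM_T=x\,\mathbb E(1+M'-M)^+\ \ge\ \frac x2\,\mathbb E|M-M'|.
$$
An extra period adds at most one point, so $\mathbb E|M-M'|\le 2/x$ for every $T$. (This argument is due to Dekking and Host 1991.) The scale of scores grows with $T$, but the effect of the luck of the draw stays bounded. ◊

The next result shows that a gain of this size is always available, however noisy the tasks are.

**Theorem 1.** *For all $0\le\theta_L<\theta_H\le1$, both $\mathcal E_T$ and $\mathcal E_T^M$ are of order $1/T$.*

The principal cannot do better because of imitation. An agent slightly below the standard can behave as if he had mastered a few additional tasks. If these form a share of order $1/T$ of the bank, there is a substantial chance that none is ever assigned.

## 5. The optimal test without guessing

### 5.1 The exact constant

Let $h(a)=-a\log a-(1-a)\log(1-a)$, and define
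$$
I(a)=h(a)-\frac{a}{\theta_H}\,h(\theta_H).
$$
This function is strictly concave, vanishes at $0$ and $\theta_H$, and is positive exactly on $(0,\theta_H)$. Suppose the agent faces mastered tasks and tries in a fraction $a/\theta_H$ of the periods, so that he succeeds at rate $a$. Then $I(a)$ is the information per period that he can convey by choosing when to try. Define
$$
K=\max_{\nu\in\mathbb R_+^D,\ a\in[0,1]}\ \sum_d e_d\nu_d
\quad\text{subject to}\quad
\sum_d\nu_d\le a,\qquad \sum_d\ell_d\nu_d\le I(a). \tag{1}
$$
Note that $K>0$.

**Theorem 2.** *If there is no guessing, then*
$$
\lim_{T\to\infty}T\,\mathcal E_T=\frac{g(0)\log2}{K}.
$$

To interpret (1), think of $\nu_dT$ as the number of *distinct* tasks of class $d$ that the agent solves. An imitator whose ability is lower by $\delta$ lacks each of them with probability about $e_d\delta$. He gets through all of them with probability about $\exp(-\delta T\sum_de_d\nu_d)$. The objective therefore measures how quickly imitation is exposed.

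The first constraint says that each solved task requires a success. The second says that the agent must steer the principal to these tasks. A given list of them is fully mastered with probability about $\exp(-T\sum_d\ell_d\nu_d)$. To select such a list, he must transmit $T\sum_d\ell_d\nu_d$ units of information. An agent who always tries on mastered tasks transmits nothing through them, so some failures must be deliberate.

The tests that approach the bound work in blocks. The principal publishes many lists of tasks. In each block the agent works through one list, moving to the next task at each success. The *timing* of his successes names the list for the following block. Between blocks, he states how many suitable lists he could offer, and the principal randomizes over them. This step takes a vanishing share of the time. It makes the probability of passing at ability $z/T$ approach $\min\{1,e^{Kz}/2\}$, which is the best shape consistent with imitation and is the source of the factor $\log 2$.

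### 5.2 The choice of tasks

For fixed $a$, program (1) is linear with two constraints, so it has a solution that uses at most two classes. The solution is explicit in the noiseless case.

**Corollary 1.** *Let $D=1$, $\theta_L=0$, $\theta_H=1$, and $p=p_1$.*

(i) *Then $K=e_1\kappa(p)$. For $p\le1/4$, $\kappa(p)=1/\log_2(1/p)$. For $p\ge1/4$, $\kappa(p)$ is the solution in $[1/2,1)$ of $h(\kappa)=\kappa\log(1/p)$.*

(ii) *If $p<1/4$, every sequence of tests that never reassign a solved task satisfies $\liminf T\cdot\text{error}>g(0)\log2/K$.*

Under full effort, repeating a solved task here reveals nothing. With a strategic agent it is valuable for that very reason: he controls the outcome completely, and so can use it to point to the next task.

**Example 2.** Take the noiseless case with logistic mastery curves, $p_d(\mu)=1/(1+e^{b_d-\mu})$, so that $e_d=1-p_d$. The classical rule is to maximize Fisher information (Lord 1980). Here that is $p_d(1-p_d)$, which favors tasks that the marginal agent masters with probability $1/2$.

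For a strategic agent, a class used alone has value $(1-p_d)\kappa(p_d)$. At $p_d=1/2$ we have $\kappa\approx0.773$, so in the construction a good agent deliberately fails about 23 percent of the time. Numerically, the value is highest at $p_d\approx0.38$. The principal thus prefers harder tasks than the classical rule suggests. ◊

## 6. Guessing and menus

With guessing, one success no longer proves mastery. To *verify* a task, the principal repeats it until the record of this attempt is at least as likely under mastery as under its absence. That is, she stops at the first $t\ge1$ at which the number of successes $s$ in $t$ trials satisfies
$$
\theta_H^{\,s}(1-\theta_H)^{t-s}\ \ge\ \theta_L^{\,s}(1-\theta_L)^{t-s}, \tag{2}
$$
with $0^0=1$. Call this time $\tau$. Let $\mathbb P_H$ and $\mathbb P_L$ denote the laws under full effort on a mastered and an unmastered task, and set
$$
\bar\tau=\mathbb E_H\tau,\qquad c=\mathbb P_L(\tau=\infty).
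$$
A check of a true claim takes $\bar\tau$ periods on average, and a false claim is caught with probability $c$. Lemma 4 shows that $\bar\tau<\infty$ and $c>0$. With $I^*=\max_aI(a)$, define
$$
K^M=\max_d\frac{c\,e_d}{\bar\tau},\qquad
\underline K=\max_d\frac{c\,e_d}{\bar\tau+\ell_d/I^*}.
$$

**Theorem 3.** *For all $0\le\theta_L<\theta_H\le1$,*
$$
\frac{g(0)\log2}{K^M}=\lim_{T\to\infty}T\,\mathcal E_T^M\ \le\ \liminf_{T\to\infty}T\,\mathcal E_T\ \le\ \limsup_{T\to\infty}T\,\mathcal E_T\ \le\ \frac{g(0)\log2}{\underline K}.
$$

An asymptotically optimal menu lets the agent choose a syllabus from the class with the largest $e_d$. The principal verifies random tasks from it, and a longer syllabus earns a higher probability of passing, up to a cap. Since communication is now free, $\ell_d$ plays no role. In Example 2, the menu uses the hardest class available.

Without guessing, $K^M=\theta_H\max_de_d>K$, so menus strictly improve the constant. Their advantage vanishes as tasks become very noisy. Indeed, for $0<\theta_L<\theta_H<1$, rule (2) reads $s\ge\vartheta t$ for some $\vartheta\in(\theta_L,\theta_H)$. Wald's identity gives $(\theta_H-\vartheta)\bar\tau\ge\theta_H(1-\vartheta)$. Hence $\bar\tau\to\infty$ and $\underline K/K^M\to1$ as $\theta_L\uparrow\theta_H$.

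## 7. Discussion

### 7.1 What the gain requires

Two features of the environment matter. First, the agent knows what he has mastered. If he knew only $\mu$, the lower bound argument of Proposition 1 would apply to each of his strategies, and the error would again be at least of order $1/\sqrt T$.

Second, higher ability means mastering more tasks, as opposed to being slightly better at all of them. Suppose instead that the success probability on task $q$ is $F(\mu,\xi_q)$, where the agent knows the shocks $\xi$ and they are independent of $\mu$. Suppose $F$ is uniformly Lipschitz in $\mu$ and bounded away from $0$ and $1$. For fixed $\xi$ and a fixed strategy, the relative entropy between the outcomes at abilities $\mu$ and $0$ is $O(T\mu^2)$. The same lower bound follows, even for menus.

### 7.2 Limitations

The results are asymptotic, and I make no claim about short tests. The single tests constructed below publish $\exp(O((\log T)^5))$ lists, which a good agent must scan. This is far fewer than the $2^T$ branches of Example 1, but it is still demanding. The menu in Theorem 3 requires no such search. Finally, the exact constant for a single test with $\theta_L>0$ remains open.

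## Appendix: Proofs

Throughout, $\gamma$ denotes a positive constant that does not depend on $T$ and may change from line to line. A quantity is *negligible* if it is $o(T^{-j})$ for every $j$. The class of task $q$ is $d(q)$. The assumptions on $p_d(\cdot)$ imply
$$
|p_d(\mu)-p_d|\ge\gamma\min\{|\mu|,1\}\quad\text{for all }\mu\text{ and }d. \tag{3}
$$

### Proof of Proposition 1

Under full effort, give the principal the mastery status of each task that she assigns. She can then simulate the outcomes herself. She observes at most $T$ independent Bernoulli variables, selected adaptively. By the chain rule, the relative entropy between her observations at $\mu$ and at $0$ is $O(T\mu^2)$ for small $\mu$. In a fixed-form test, $v(X)$ depends only on the status of at most $T$ given tasks, and the same bound applies to those.

By Pinsker's inequality, there is $\gamma>0$ such that $|f(\mu)-f(0)|\le1/4$ for $|\mu|\le\gamma/\sqrt T$. On this range $f(-\mu)+1-f(\mu)\ge1/2$, so the error is at least of order $1/\sqrt T$.

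Conversely, assign $T$ distinct tasks from $Q_1$. Pass the agent if his success frequency is at least $\theta_L+(\theta_H-\theta_L)p_1$. Full effort is optimal. By (3) and Hoeffding's inequality, the verdict is wrong at $\mu$ with probability at most $\exp(-\gamma T\min\{\mu^2,1\})$. This integrates to $O(1/\sqrt T)$. □

### Preliminary lemmas

Fix a menu and, for each $X$, a pure optimal strategy, including the choice of test. For $q\in X$, consider the periods in which the agent tries on $q$. Let $\Lambda_q$ be the likelihood of their outcomes under $\theta_L$ divided by their likelihood under $\theta_H$. If there are no such periods, $\Lambda_q=1$.

**Lemma 1.** *Let $\mu<\mu'$ be close enough to $0$ that every $p_d(\mu')>0$, and let $\delta_d=1-p_d(\mu)/p_d(\mu')$. Then*
$$
f(\mu)\ \ge\ \mathbb E_{\mu'}\Big[\mathbf 1\{\text{pass}\}\prod_{q\in X}\big(1-\delta_{d(q)}(1-\Lambda_q)\big)\Big].
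$$

*Proof.* Draw $X$ at ability $\mu'$. Form $Z\subseteq X$ by including each $q\in X$ independently with probability $\delta_{d(q)}$. Then $X\setminus Z$ has the law of the mastered set at ability $\mu$. The value $v(X\setminus Z)$ is at least the probability that this type passes using the strategy of $X$.

Fix $X$ and the realization of the test. Consider an outcome sequence that has positive probability for type $X$. Its probability for the imitator equals its probability for $X$ times $\prod_{q\in Z}\Lambda_q$. Averaging over $Z$ gives the product in the statement. Discarding all other sequences only lowers the probability of passing. □

**Lemma 2.** *Let $A>0$. Suppose a sequence of menus satisfies, for all fixed $z<z'$,*
$$
f_T(z/T)\ge e^{-A(z'-z)}f_T(z'/T)-o(1). \tag{4}
$$
*Then $\liminf T\cdot\text{error}\ge g(0)\log2/A$.*

*Proof.* Pass to a subsequence that attains the limit inferior and along which $f_T(0)\to\beta$. By (4), $\liminf f_T(z/T)\ge\beta e^{Az}$ for $z<0$, and $\limsup f_T(z/T)\le\beta e^{Az}$ for $z>0$. Substitute $\mu=z/T$ in the error and apply Fatou's lemma. The limit inferior is at least
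$$
g(0)\Big[\int_{-\infty}^0\beta e^{Az}dz+\int_0^\infty(1-\beta e^{Az})^+dz\Big]=\frac{g(0)}A\,(2\beta-1-\log\beta).
$$
This is infinite at $\beta=0$ and is minimized at $\beta=1/2$. □

For the upper bounds, let $\chi(\alpha)=1-c+c\min\{\alpha,1\}$. For $\alpha,\beta\in[0,1]$,
$$
\chi(\alpha\beta)-\chi(\alpha)\chi(\beta)=c(1-c)(1-\alpha)(1-\beta)\ge0. \tag{5}
$$

**Lemma 3.** *Let integers $B\ge1$ and $k_d\ge0$ depend on $T$, with $B/\log T\to\infty$ and $Bk_d/T\to\nu_d$. Suppose $A:=c\sum_de_d\nu_d>0$. Define*
$$
u(x)=2^{-1/(cB)}\prod_d(x_d/p_d)^{k_d},\qquad \psi(x)=\chi(u(x))^B.
$$
*Suppose that passing probabilities $v_T(X)\in[0,1]$ satisfy, uniformly in $X$,*

(a) *$v_T(X)\le\psi(x)+o(1/T)$ for all $X$, and*

(b) *$v_T(X)\ge\psi(x)-o(1/T)$ whenever $x_d\ge p_d$ for all $d$.*

*Then the associated error satisfies $\limsup T\cdot\text{error}\le g(0)\log2/A$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $x^\varepsilon_d(\mu)=p_d+(1-\varepsilon)(p_d(\mu)-p_d)$. Consider the event that $|x_d-p_d(\mu)|\le\varepsilon|p_d(\mu)-p_d|$ for all $d$. By (3) and Hoeffding's inequality, it fails with probability at most $2D\exp(-\gamma N\min\{\mu^2,1\})$ given $\mu$. This integrates to $O(N^{-1/2})=o(1/T)$.

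On this event, $x\le x^\varepsilon(\mu)$ if $\mu<0$, and $x\ge x^\varepsilon(\mu)\ge p$ if $\mu>0$. Since $\psi$ is nondecreasing, the error is at most
$$
\int_{-\infty}^0\psi(x^\varepsilon(\mu))g(\mu)\,d\mu+\int_0^\infty\big(1-\psi(x^\varepsilon(\mu))\big)g(\mu)\,d\mu+o(1/T).
$$

Let $A'=(1-\varepsilon)A$. For fixed $z$ we have $cB\log u(x^\varepsilon(z/T))\to A'z-\log2$. Because $B\to\infty$, it follows that
$$
\psi(x^\varepsilon(z/T))\to\min\{1,e^{A'z}/2\}.
$$

It remains to control the tails. Fix $z_0>\log2/A'$. For large $T$, monotonicity gives $\psi(x^\varepsilon(\mu))=1$ for all $\mu\ge z_0/T$. For $\mu<0$, (3) gives $u(x^\varepsilon(\mu))\le\exp(-\gamma T\min\{|\mu|,1\}/B)$. Using $\psi\le e^{-cB(1-u)}$ and $1-e^{-s}\ge\min\{s,1\}/2$, we obtain
$$
\psi(x^\varepsilon(\mu))\le e^{-\gamma T\min\{|\mu|,1\}}+e^{-cB/2},
$$
and the last term is negligible. We may therefore pass to the limit under the integrals after substituting $\mu=z/T$. The limit of $T$ times the bound is the expression in the proof of Lemma 2 with $\beta=1/2$ and $A'$ in place of $A$, namely $g(0)\log2/A'$. Let $\varepsilon\to0$. □

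For the next lemma, let $\Lambda_t$ be the likelihood ratio of $\theta_L$ to $\theta_H$ after $t$ trials under $\mathbb P_H$. Then $\tau=\min\{t\ge1:\Lambda_t\le1\}$.

**Lemma 4.** (a) *Under $\mathbb P_H$, $\tau$ has an exponential tail, and $c=1-\mathbb E_H\Lambda_\tau\ge\theta_H-\theta_L$. Under any strategy, an attempt to verify an unmastered task is completed with probability at most $1-c$.*

(b) *Let $r=c/\bar\tau$. There are a function $\varphi:[0,\infty)\to(-\infty,1]$ and a constant $C\ge0$ such that $\varphi(1)=0$ and, for all $\lambda$,*
$$
\varphi(\lambda)\ge1-\lambda,\qquad \mathbb E_H\varphi(\lambda\Lambda_1)\le\varphi(\lambda)+r,\qquad \varphi(\lambda)=-C\log\max\{\lambda,1\}+O(1).
$$
*If $\theta_L=0$, then $C=0$.*

*Proof.* All expectations are under $\mathbb P_H$.

(a) We have $\mathbb P_H(\tau>t)\le\mathbb P_H(\Lambda_t>1)\le(\mathbb E\Lambda_1^{1/2})^t$, and $\mathbb E\Lambda_1^{1/2}<1$. A change of measure gives $\mathbb P_L(\tau<\infty)=\mathbb E\Lambda_\tau$. Now $\Lambda_\tau\le1$ always, and $\Lambda_\tau=\theta_L/\theta_H$ if the first trial succeeds. Hence $c\ge\theta_H-\theta_L$. Finally, under the natural coupling, shirking only turns successes into failures. This cannot make (2) hold sooner.

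(b) Let $\sigma=\min\{t\ge0:\lambda\Lambda_t\le1\}$ and define
$$
\varphi(\lambda)=\mathbb E[1-\lambda\Lambda_\sigma-r\sigma].
$$
Thus $\varphi(\lambda)=1-\lambda$ for $\lambda\le1$. If $\theta_L>0$, then $\log\Lambda_t$ is a random walk with bounded steps and negative drift, and Wald's identity gives the third property. If $\theta_L=0$, then $\sigma$ is at most the time of the first success, so $\varphi$ is bounded.

For the first property, take $\lambda>1$. Run the rule $\tau$ repeatedly, restarting it each time it stops. During a run, the level $\lambda\Lambda_t$ stays above its starting value until the run ends, so $\sigma$ is the end of a run. A run that starts at level $\lambda'>1$ lowers the level by $\lambda'c\ge r\bar\tau$ in expectation, and lasts $\bar\tau$ periods in expectation. Summing over the runs up to $\sigma$ gives $\mathbb E[\lambda-\lambda\Lambda_\sigma]\ge r\,\mathbb E\sigma$. This says that $\varphi(\lambda)\ge1-\lambda$.

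The second property holds with equality for $\lambda>1$, by conditioning on the first trial. For $\lambda\le1$, let $\tau'=\min\{t\ge1:\lambda\Lambda_t\le1\}$, so that $\tau'\le\tau$. By the Markov property and the first property,
$$
0=\mathbb E[1-\Lambda_\tau-r\tau]=\mathbb E[\varphi(\Lambda_{\tau'})-r\tau']\ge\mathbb E[1-\Lambda_{\tau'}]-r\,\mathbb E\tau'.
$$
Therefore
$$
\mathbb E\varphi(\lambda\Lambda_1)-r=1-\lambda+\lambda\,\mathbb E[1-\Lambda_{\tau'}]-r\,\mathbb E\tau'\le1-\lambda=\varphi(\lambda).\qquad\square
$$

### Construction of the tests

I use the channel coding theorem for codes of constant composition (Csiszár and Körner 2011, Theorem 10.2). Consider the memoryless channel in which effort $0$ gives failure and effort $1$ gives success with probability $\theta_H$. If effort is $1$ with probability $a/\theta_H$, its mutual information is $I(a)$. The theorem yields the following.

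**Coding fact.** *Let $a\in(0,\theta_H)$ and $0<\rho<I(a)$. There is $\gamma>0$ such that, for all large $n$, there exist at least $e^{\rho n}$ effort sequences of length $n$, each with $\lfloor na/\theta_H\rfloor$ ones, and a decoder that recovers each of them from the outcomes with probability at least $1-e^{-\gamma n}$.*

**Lemma 5.** (a) *For all $\theta_L<\theta_H$, $\limsup T\mathcal E_T\le g(0)\log2/\underline K$.* (b) *If $\theta_L=0$, then $\limsup T\mathcal E_T\le g(0)\log2/K$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $n=\lceil(\log T)^5\rceil$ and $n_0=\lceil(\log T)^{9/2}\rceil$.

*Step 1: Parameters.* For (a), let $d$ attain the maximum in $\underline K$ and let $a$ maximize $I$. Set $k_d=\lfloor(1-\varepsilon)nI^*/\ell_d\rfloor$, and set $k_{d'}=0$ for the other classes. A round will last $L=n_0+n+\lceil(1+\varepsilon)\bar\tau k_d\rceil$ periods.

For (b), let $(\nu,a)$ solve (1). Since $\nu\ne0$, we have $a\in(0,\theta_H)$. Set $k_d=\lfloor(1-\varepsilon)\nu_dn\rfloor$ for every $d$, and $L=n_0+n$. In this case $c=1$.

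In both cases there are $B=\lfloor(T-2n)/L\rfloor$ rounds. Define
$$
w_0=2^{1/(cB)}\prod_dp_d^{k_d},\qquad J=\Big\lfloor\frac1{T^2w_0}\Big\rfloor,\qquad s_0=1-(1-w_0)^J,
$$
$$
m=T^6,\qquad R=\Big\lceil\frac{(1+T^{-2})m}{s_0}\Big\rceil .
$$
Then $(\log J)/n$ converges to a number in $(0,I(a))$, so the coding fact supplies a code with $J$ words. Also $Jw_0\sim T^{-2}$ and $s_0=Jw_0(1+O(T^{-2}))$. Hence $R=O(T^8)$ and
$$
RJw_0=m\,(1+O(T^{-2})). \tag{6}
$$

*Step 2: Tables.* A random *list* consists of $k_d$ tasks from each class $d$, drawn independently and uniformly with replacement. For each round, draw a table of lists with $R$ rows and $J$ columns. Also draw an initial sequence of $T$ uniform tasks from $Q_1$. All draws are independent. They are part of the description of the test and are known to the agent. I bound the error averaged over these draws, so some realization does at least as well.

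Fix $X$. A list is fully mastered with probability $\prod_dx_d^{k_d}=uw_0$, where $u=u(x)$ is as in Lemma 3. Call a row *usable* if it contains a fully mastered list, and let $G_b$ be the number of usable rows in table $b$. The $G_b$ are independent binomial variables. By (6) and the union bound,
$$
\mathbb EG_b\le mu\,(1+O(T^{-2})). \tag{7}
$$
By concavity of $w\mapsto1-(1-w)^J$, we also have $\mathbb EG_b\ge(1+T^{-2})m\min\{u,1\}$. If $x\ge p$, then $u\ge1/2$ for large $T$, and Chernoff's bound gives
$$
\mathbb P\big(G_b<m\min\{u,1\}\big)\le e^{-T^2/16}. \tag{8}
$$

*Step 3: Short messages.* The principal can announce a bit by assigning one of two designated tasks for one period. To let the agent send a bit, she assigns $\lceil(\log T)^2\rceil$ independent uniform tasks from $Q_1$, and reads $1$ if and only if there is a success. An agent with $x_1\ge p_1$ who tries exactly when his bit is $1$ is misread with negligible probability. Any inadmissible message leads to a failing verdict. Periods that a stage does not need are filled with an arbitrary task whose outcome is ignored.

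In the first $n$ periods, the agent uses short messages to name a position in the initial sequence. Call the task in that position the *anchor*.

*Step 4: Selecting a row.* Round $b$ begins with the agent announcing a claim $m_b\in\{1,\dots,m\}$, attached to the set of all rows. While the current set has more than one row, it is split in a fixed way into two parts whose sizes differ by at most one. The agent divides his current claim into two nonnegative integers, each at most the size of its part. The principal draws a part with probability proportional to its claim, announces it, and continues with that part and its claim. This requires $O((\log T)^2)$ bits, so it fits in $n_0$ periods.

Suppose the current set has claim $s$ and contains $G$ usable rows. Then, under any strategy, the final row is usable with probability at most $G/s$. This is clear for a single row, where $s=1$. The induction step is $\sum_i(s_i/s)(G_i/s_i)\le G/s$, where the sum is over the parts with positive claims. Conversely, if $s\le G$, the agent can keep every claim at most the number of usable rows in its part. He then ends at a usable row, provided his messages are read correctly.

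*Step 5: Naming and checking a list.* The next $n$ periods form a block. Its outcomes are decoded as a column, which together with the row determines the list of round $b$.

In case (a), the anchor is assigned throughout the block. In the rest of the round, the entries of the list are verified one after another by rule (2). The list is *cleared* if all verifications are completed within the round.

In case (b), the first block uses the anchor. The block of each round $b\ge2$ uses the list of round $b-1$. Its entries are assigned in order, moving on after each success, and the last entry is repeated once the list is exhausted. That list is *cleared* if there are at least $\sum_dk_d$ successes in the block. One further block of $n$ periods checks the list of round $B$ in the same way.

If some list is not cleared, the agent fails. Otherwise he passes with probability $\prod_b\chi(m_b/m)$.

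*Step 6: Condition (a) of Lemma 3.* Fix $X$, the tables, and any strategy. Given the past and the claim $m_b$, the selected row is usable with probability at most $\alpha=\min\{1,G_b/m_b\}$. If it is not usable, the selected list contains an unmastered task.

In case (a), Lemma 4(a) then shows that the list is cleared with conditional probability at most $\chi(\alpha)$. In case (b), a list can be cleared only if its row is usable. We may therefore replace the event of clearing by this larger event, which is determined within round $b$ and has conditional probability at most $\alpha=\chi(\alpha)$.

By (5), $\chi(\alpha)\chi(m_b/m)\le\chi(G_b/m)$. Conditioning successively on the rounds gives
$$
v(X)\le\prod_b\chi(G_b/m).
$$
Now average over the tables. By independence, concavity of $\chi$, and (7), the average of $v(X)$ is at most $\psi(x)(1+O(T^{-2}))^B$. Since $B=o(T)$, this is at most $\psi(x)+o(1/T)$.

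*Step 7: Condition (b) of Lemma 3.* Let $x\ge p$. Consider the strategy that names a mastered anchor, claims $m_b=\min\{G_b,m\}$, steers to a usable row, and sends the codeword of a fully mastered list in that row. In the final block of case (b), it sends an arbitrary codeword.

As long as nothing has gone wrong, every task assigned in a block is mastered, so the coding fact applies. Each of the following events then has negligible probability:

- the initial sequence contains no mastered task;
- $G_b<m\min\{u,1\}$ in a given round, by (8);
- a given bit or codeword is misread;
- a given fully mastered list is not cleared.

For the last event in case (a), the time required is a sum of $k_d$ independent copies of $\tau$, which has an exponential tail. In case (b), the number of successes is binomial with mean $an+O(1)$, while $\sum_dk_d\le(1-\varepsilon)an$. In both cases the probability is at most $e^{-\gamma n}$.

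There are $O(T)$ such events. If none occurs, the agent passes with probability at least $\chi(u)^B$. So the average of $v(X)$ is at least $\psi(x)-o(1/T)$.

*Step 8: Conclusion.* Apply Lemma 3 to the averaged passing probabilities. The resulting constant is
$$
A=\frac{c\,e_d}{(1+\varepsilon)\bar\tau+\ell_d/((1-\varepsilon)I^*)}\quad\text{in case (a)},\qquad A=(1-\varepsilon)K\quad\text{in case (b)}.
$$
Let $\varepsilon\to0$. □

### Proof of Theorem 2

The upper bound is Lemma 5(b). For the lower bound, take any sequence of tests, with pure optimal strategies. Fix $z<z'$ and $\varepsilon>0$, and let $\mu=z/T$ and $\mu'=z'/T$. Let $S$ be the number of successes, and now let $k_d$ be the number of distinct tasks of class $d$ that are solved. I first show that
$$
\mathbb P_{\mu'}\Big(\sum_de_dk_d\ge(K+\varepsilon)T\Big)\to0. \tag{9}
$$

By compactness and the definition of $K$, there is $\gamma>0$ such that, whenever $\nu\ge0$, $\sum_d\nu_d\le a\le1$, and $\sum_de_d\nu_d\ge K+\varepsilon$,
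$$
\sum_d\ell_d\nu_d\ge I(a)+\gamma. \tag{10}
$$

Condition on the realization of the test, which is independent of $X$. An outcome sequence $y\in\{0,1\}^T$ then determines the assigned tasks, and hence $S$ and each $k_d$. Let $W$ be the number of periods in which the agent tries on a mastered task. It is determined by $(X,y)$. Call $(X,y)$ *typical* if $|S-\theta_HW|\le T^{2/3}$. Since $S-\theta_HW$ is the terminal value of a mean-zero martingale with variance at most $T$, atypical pairs have probability at most $T^{-1/3}$.

Because $\theta_L=0$, the probability of $y$ given $X$ is zero unless $X$ contains every task solved along $y$. When it is positive, it equals $\theta_H^S(1-\theta_H)^{W-S}$. For a typical pair, this is
$$
\exp\big(-S\,h(\theta_H)/\theta_H+O(T^{2/3})\big).
$$
(If $\theta_H=1$, then $W=S$ and the probability is $1$.) The probability that $X$ contains the tasks solved along $y$ is $\prod_dp_d(\mu')^{k_d}=\exp(-\sum_d\ell_dk_d+O(1))$.

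Suppose $y$ belongs to the event in (9). Apply (10) with $\nu_d=k_d/T$ and $a=S/T$. The probability that $y$ occurs and the pair is typical is then at most
$$
\exp\big(-Th(S/T)-\gamma T+O(T^{2/3})\big).
$$
At most $e^{Th(S/T)}$ sequences have $S$ successes. Hence the probability in (9) is at most $T^{-1/3}+(T+1)e^{-\gamma T+O(T^{2/3})}$, uniformly over realizations of the test. This proves (9).

Now apply Lemma 1, noting that $T\delta_d\to(z'-z)e_d$. A solved task has $\Lambda_q=0$, and every other mastered task has $\Lambda_q\ge1$. Outside the event in (9), the product in Lemma 1 is therefore at least
$$
\prod_d(1-\delta_d)^{k_d}\ge e^{-(K+\varepsilon)(z'-z)}-o(1).
$$
So (4) holds with $A=K+\varepsilon$. Apply Lemma 2 and let $\varepsilon\to0$. □

### Proof of Corollary 1

Here $I=h$, so $\nu$ is feasible in (1) if and only if $\nu\log(1/p)\le h(\max\{\nu,1/2\})$. This gives (i).

For (ii), a test that never reassigns a solved task has $S=k_1$ on every path. The lower bound in Theorem 2 then holds with the additional restriction $a=\nu$ in (1). The restricted feasible set $\{\nu\in[0,1]:\nu\log(1/p)\le h(\nu)\}$ is compact. It contains no $\nu\ge\kappa(p)$. Indeed, such a $\nu$ has $\nu\log(1/p)\ge\log2\ge h(\nu)$, and both equalities would require $\nu=\kappa(p)=1/2$, whereas $\kappa(p)<1/2$. The restricted value is thus strictly below $K$. □

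### Proof of Theorem 3

The last inequality is Lemma 5(a), and $\mathcal E_T^M\le\mathcal E_T$ because a test is a menu. It remains to find the limit for menus.

*Lower bound.* Take any sequence of menus. Fix $z<z'$, and define $\mu,\mu'$ and $\delta_d$ as in the proof of Theorem 2. Consider optimal play at ability $\mu'$, conditional on $X$. Let $\Lambda_{q,t}$ be the value of $\Lambda_q$ after $t$ periods. With $\varphi$ from Lemma 4(b), define
$$
\Phi_t=\sum_{q\in X}\delta_{d(q)}\,\varphi(\Lambda_{q,t}).
$$
Then $\Phi_0=0$, and at most one term changes in each period. By Lemma 4(b), each increment has conditional mean at most $r\max_d\delta_d$. Each increment is also $O(1/T)$: if $\theta_L>0$, the steps of $\log\Lambda_{q,t}$ are bounded, and if $\theta_L=0$, then $\varphi$ is bounded. The martingale part of $\Phi_T$ therefore has variance $O(1/T)$. So, with probability tending to one,
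$$
\Phi_T\le rT\max_d\delta_d+o(1)=K^M(z'-z)+o(1).
$$

The agent tries on at most $T$ mastered tasks. Number them in order of first trial. The likelihood ratio of each is a nonnegative supermartingale starting from $1$. Hence, with probability at least $1-1/T$, none exceeds $T^2$. On this event $|\varphi(\Lambda_q)|=O(\log T)$ for every $q$, and
$$
\prod_{q\in X}\big(1-\delta_{d(q)}(1-\Lambda_q)\big)\ge\prod_{q\in X}\big(1-\delta_{d(q)}\varphi(\Lambda_q)\big)\ge\exp\Big(-\Phi_T-O\big((\log T)^2/T\big)\Big).
$$
These estimates are uniform in $X$. Lemma 1 now gives (4) with $A=K^M$, and Lemma 2 gives the lower bound.

*Upper bound.* Let $d$ maximize $e_d$ and fix $\varepsilon\in(0,1)$. Set
$$
B=\lfloor(1-\varepsilon)T/\bar\tau\rfloor,\qquad N_0=\lceil2^{1/(cB)}p_dN\rceil .
$$
The menu contains one test for each nonempty $Y\subseteq Q_d$ with $|Y|\le N_0$. That test draws $B$ independent uniform tasks from $Y$ and verifies them one after another. If all verifications are completed by period $T$, the agent passes with probability $\chi(|Y|/N_0)^B$. Otherwise he fails.

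By Lemma 4(a), under any strategy each verification is completed with conditional probability at most $\chi(|X\cap Y|/|Y|)$. By (5),
$$
v(X)\le\chi(Nx_d/N_0)^B.
$$
If $x_d\ge p_d$, the agent can choose $Y\subseteq X$ of size $\min\{Nx_d,N_0\}$ and always try. Since $\tau$ has an exponential tail, he runs out of time with negligible probability. He thus attains this bound up to a negligible amount.

Now take $k_d=1$ in Lemma 3, and $k_{d'}=0$ for the other classes. Then $Nx_d/N_0=u(x)(1+O(1/N))$, so the bound differs from $\psi(x)$ by $O(T/N)=o(1/T)$. The lemma applies with $A=(1-\varepsilon)K^M$. Let $\varepsilon\to0$. □

### Proof of Theorem 1

By Lemma 4(a), $0<\underline K\le K^M<\infty$. The result follows from Theorem 3. □

## References

Aaronson, Hugo, Tom Gur, Ninad Rajgopal, and Ron D. Rothblum (2023), "Distribution-free proofs of proximity." arXiv:2308.08874.

Ball, Ian and Deniz Kattwinkel (2019), "Probabilistic verification in mechanism design." arXiv:1908.05556.

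Carroll, Gabriel and Georgy Egorov (2019), "Strategic communication with minimal verification." *Econometrica*, 87, 1867–1892.

Chandrasekaran, Karthekeyan and Richard Karp (2014), "Finding a most biased coin with fewest flips." In *Proceedings of the Conference on Learning Theory*. arXiv:1202.3639.

Couteau, Geoffroy, Nikolas Melissaris, and Tamara Paris (2026), "Interactive proofs of proximity for model evaluation." arXiv:2609.32007.

Csiszár, Imre and János Körner (2011), *Information Theory: Coding Theorems for Discrete Memoryless Systems*, second edition. Cambridge University Press.

Deb, Rahul and Colin Stewart (2018), "Optimal adaptive testing: Informativeness and incentives." *Theoretical Economics*, 13, 1233–1274.

Dekking, F. Michel and Bernard Host (1991), "Limit distributions for minimal displacement of branching random walks." *Probability Theory and Related Fields*, 90, 403–426.

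Glazer, Jacob and Ariel Rubinstein (2004), "On optimal rules of persuasion." *Econometrica*, 72, 1715–1736.

Goldwasser, Shafi and Michael Sipser (1986), "Private coins versus public coins in interactive proof systems." In *Proceedings of the ACM Symposium on Theory of Computing*.

Gossner, Olivier, Penélope Hernández, and Abraham Neyman (2006), "Optimal use of communication resources." *Econometrica*, 74, 1603–1636.

Hancart, Nathan (2022), "Designing the optimal menu of tests." Working paper.

Lai, Lifeng, H. Vincent Poor, Yan Xin, and Georgios Georgiadis (2011), "Quickest search over multiple sequences." *IEEE Transactions on Information Theory*, 57, 5375–5386.

Lord, Frederic M. (1980), *Applications of Item Response Theory to Practical Testing Problems*. Lawrence Erlbaum.

O'Donnell, Ryan and Karl Wimmer (2007), "Approximation by DNF: Examples and counterexamples." In *Proceedings of the International Colloquium on Automata, Languages and Programming*.

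Rothblum, Guy N., Salil Vadhan, and Avi Wigderson (2013), "Interactive proofs of proximity: Delegating computation in sublinear time." In *Proceedings of the ACM Symposium on Theory of Computing*.
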